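# ONE DRAW SHORT: A HIERARCHY OF CRYPTOGRAPHIC BARRIERS TO LANGUAGE GENERATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How many samples from the Bayesian posterior does an efficient generator need to produce a new word? It was recently shown that having such samples is better than having none exactly when one-way functions exist. We prove the same for each additional sample. For any $q(n)\le n^{1-\epsilon}$, one-way functions secure against circuits exist if and only if some efficiently presented family with $n$-bit descriptions can be generated forever with $q+1$ posterior draws, while $q$ draws give a negligible chance of one fresh word within any polynomial horizon. The proof builds, from an arbitrary one-way function, compressing maps for which $q$ random preimages do not lead to one more. Conversely, without one-way functions, posterior draws can be removed at infinitely many lengths with inverse-polynomial additive error, in place of the earlier polynomial-factor loss. At the bottom level, one example can determine the hard language with certainty. Finally, we identify what lies above the hierarchy: efficient generators match Bayes-optimal ones exactly when NP is easy on average.

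## 1 INTRODUCTION

In language generation (Kleinberg & Mullainathan, 2024), an algorithm reads words of a hidden language and tries to write another. Anonymous (2026) studied this task for a random target and independent examples, and proved that one-way functions exist if and only if samples from the posterior on descriptions help an efficient generator. In that separation a single posterior draw removes all the difficulty. The result therefore leaves open whether a second draw is ever needed, and whether posterior sampling extracts everything that the examples make possible. We answer both questions.

**Theorem 1.1** (Hierarchy of barriers, informal)**.** *Fix $\epsilon>0$ and a number of draws $q(n)\le n^{1-\epsilon}$. One-way functions exist if and only if some family of languages with efficient membership, enumeration and sampling has both of the following properties:*

*(i) given one example and $q+1$ posterior draws, an efficient generator is correct at every round with probability $1-2^{-n^{\Omega(1)}}$;*

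*(ii) given polynomially many examples and $q$ posterior draws, no efficient generator finds a fresh valid word with non-negligible probability.*

*Here inverters and generators may be non-uniform. For $q=0$ and $q=1$ the equivalence also holds for uniform algorithms.*

The earlier separation is the level $q=0$.

**One more point of the fibre.** When the examples reveal a value $h(x)$, posterior draws are random points of $h^{-1}(h(x))$. Let a fresh word be a list of $q+1$ distinct points of this fibre. If $h$ compresses, $q+1$ draws supply such a word, so it remains to make $q$ draws insufficient. For $q=1$ this is the problem solved by universal one-way hashing (Naor & Yung, 1989; Rompel, 1990). For $q\ge2$ the adversary is handed collisions, about which that notion promises nothing. A collision may even reveal a trapdoor, as it does for squaring modulo a composite.

**How the proof goes.** We publish $O(q\lambda)$ hashed inversion problems, where $\lambda$ is the security parameter, and let each point of the fibre solve one of them. A pointwise comparison of probabilities lets us embed a challenge in any problem that the $q$ draws missed (Lemma 5.3). This makes a noticeable part of the fibre inaccessible. Repetition and hashing then remove every accessible point except the draws themselves (Theorem 5.4). Lemma 3.2 turns the resulting search problem into a family of languages.

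**What is new.**

- The equivalence at every level up to $n^{1-\epsilon}$ (Theorem 6.1), and the one-more-preimage theorem behind it.
- A converse with additive error for every success criterion (Theorem 4.2). It also yields the dual equivalence for almost one-way functions that Anonymous (2026) left open (Corollary 6.2).
- Sharper witnesses at level zero. One has identification error zero and is exactly as hard as a given one-way function. Another consists of regular languages with $O(n)$ states (Propositions 5.1 and 5.2).
- A negative answer, in a precise sense, to the question of describing information-theoretically the families that posterior sampling can generate (Proposition 7.1). For Bayes-optimal generation, the threshold is average-case hardness of NP (Theorem 7.2).

**Related work.** The model, the sampling map and the replacement of draws by inversions come from Anonymous (2026), who builds on Impagliazzo & Luby (1989) and Naor & Rothblum (2006). Signatures give other lower bounds for generation and for learning to sample (Jimenez et al., 2026; Kalavasis et al., 2026; Risteski & Vuong, 2026), and Li et al. (2026) prove one relative to a random oracle. Those bounds concern generators without posterior draws. Sample amplification (Axelrod et al., 2020) asks for additional samples too, but its obstacle is statistical.

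Our cryptographic argument extends the inaccessible-entropy proof of Rompel's theorem by Haitner et al. (2010). We take from them the sequence of repetition, input hashing, output hashing and concatenation over guesses of the entropy. Hashing an image to a guessed length is due to Impagliazzo & Levin (1990), and planting a collision in a hash key to Naor & Yung (1989). Hiding a solved instance among oblivious ones is familiar from Even et al. (1985). Our addition is a construction and analysis that survive $q$ random preimages, with length linear in $q$. In multi-collision resistance (Berman et al., 2018) and distributional collision resistance (Bitansky et al., 2019), the adversary instead receives no preimages and chooses the image.

## 2 FAMILIES AND THEIR POSTERIOR DRAWS

Logarithms are binary. The tuple $\langle v_1,\dots,v_r\rangle$ is $1^r0$ followed by the strings $1^{|v_j|}0v_j$. A *geometric string* has length $j$ with probability $2^{-j-1}$ and uniform bits. We write $z|_i$ for the first $i$ bits of $z$. Let $\mathcal H_{a,r}$ be the polynomials of degree below $r$ over $\mathrm{GF}(2^a)$. A uniform member has $r$-wise independent uniform values and a key of $ra$ bits.

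*Efficient* means probabilistic polynomial time. In the *non-uniform model*, inverters and generators also receive polynomial advice depending on the length. Families and candidate one-way functions are always uniform. Statements hold in both models unless one is named.

A polynomial-time function is *one-way* if every efficient inverter has negligible success. It is *almost one-way* if no efficient inverter has inverse-polynomial success at all large lengths. By padding, either kind may be taken length-preserving (Goldreich, 2001, Section 2.2.3).

**Definition 2.1** (Presented family; Anonymous, 2026)**.** A presented family assigns to each $s\in\{0,1\}^n$ an infinite language $L_s$ and a source $D_s$ with support $L_s$, such that:

1. Given $s$, one can test $w\in L_s$ in time $\mathrm{poly}(n+|w|)$.
2. Given $s$, one can compute the $j$th entry of a repetition-free list of $L_s$ in time $\mathrm{poly}(n+j)$.
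3. A sampler with law $D_s$ takes at most $b(n+|w|)$ steps whenever it returns $w$, for a fixed nondecreasing polynomial $b$.
4. A sample is longer than $\kappa(n,p)$ with probability at most $1/p$, for a fixed polynomial $\kappa$.

The target $S$ is uniform in $\{0,1\}^n$, the examples $X_1,X_2,\dots$ are independent samples of $D_S$, and $V_t=\{X_1,\dots,X_t\}$. A generator keeps one random tape, gets no feedback, and computes its output $A_t$ in time polynomial in $n+t+\sum_{j\le t}|X_j|$. It is *correct* at round $t$ if $A_t\in L_S\setminus V_t$. Let $\mathrm{Succ}_{A,H}(n)$ be the probability that it is correct at some round $t\le H(n)$.

**Definition 2.2** (Counting draws)**.** Let $q(n)\ge0$ and $N_0(n)\ge1$ be polynomially bounded and polynomial-time computable. A *$q$-draw generator* is an efficient generator that receives, at round $N_0$, $q$ independent samples from the law of $S$ given $X_{1:N_0}$. A family lies in $\mathcal K_q$ if some $q$-draw generator and polynomial $H$ have inverse-polynomial success at all large $n$. It has a *strong gap against $q$ draws* if every such success probability is negligible.

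The class $\mathcal K_{\rm post}$ of Anonymous (2026) is the union of the classes $\mathcal K_q$. Its subclass $\mathcal K_{\rm pid}$ contains the families in which, after $\mathrm{poly}(n,p)$ examples, a posterior draw names the wrong language with probability at most $1/p$.

The standard information bound for Bayesian prediction (cf. Solomonoff, 1978) shows where higher levels must be sought.

**Proposition 2.3** (Frequent new words make one draw enough)**.** *Put $\mu_t=\mathbb P[X_{t+1}\notin V_t]$. For every polynomial $t=t(n)\ge1$, some one-draw generator is correct at round $t$ with probability at least $\mu_t-n/(t+1)$.*

*Proof.* At round $t$, take a draw $S^*$ and output $W\sim D_{S^*}$. Given the examples, the law $Q$ of $W$ is that of $X_{t+1}$, so $W$ is unseen with probability $\mu_t$. Since $D_S(L_S)=1$,
$$1-Q(L_S)\le-\ln Q(L_S)\le \mathrm{KL}(D_S\|Q).$$
Hence $\mathbb P[W\notin L_S]\le I(S;X_{t+1}\mid X_{1:t})$, in nats. These informations are nonincreasing in $t$, because the examples are i.i.d. given $S$, and they sum to at most $n\ln2$. The probability is thus at most $n\ln 2/(t+1)$. Stopping the sampler after $b(n+\kappa(n,4t+4))$ steps costs at most $1/(4t+4)$ more. □

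A family with a strong gap against even one draw must therefore mostly repeat old words at late polynomial rounds.

## 3 FROM PUZZLES TO FAMILIES

**Definition 3.1** (Puzzle family)**.** A *puzzle* consists of maps $h_n$ on $\{0,1\}^{k(n)}$, relations $R_n(y,w)$ with $|w|=\ell(n)$, and a parameter $\lambda(n)=n^{\Omega(1)}$ with $k+\lambda\le n$. All are computable in time $\mathrm{poly}(n)$, and $\ell$ is polynomially bounded. Parse $s=(x,u,\mathrm{pad})$ with $|x|=k$ and $|u|=\lambda$, put $y=h_n(x)$, and set
$$L_s=\{\langle1^n,y\rangle\}\ \cup\ \{\langle1^n,y,0,u,v\rangle:v\in\{0,1\}^*\}\ \cup\ \{\langle1^n,y,1,w,v\rangle:R_n(y,w),\ v\in\{0,1\}^*\}.$$
We call these the *anchor*, the *private words* and the *solution words*.

With probability $1-2^{-\lambda}$ the source returns the anchor. Otherwise it enters a *rare branch* and tosses a coin. On heads it returns a private word with geometric $v$. On tails it picks $w$ uniformly, and returns a solution word with geometric $v$ if $R_n(y,w)$ holds and the anchor if not.

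Here and below, finitely many small lengths use a fixed public language.

**Lemma 3.2** (Transfer)**.** *A puzzle family is presented, and the following hold.*

*(i) If all examples are anchors, the posterior is uniform on the descriptions with $h_n(x)=y$.*

*(ii) A generator holding a solution $w$ for $y$ can be correct at every round.*

*(iii) For every $q$-draw generator $A$ and polynomial $H$, there is an efficient algorithm that, given $y=h_n(x)$ for uniform $x$ and $q$ independent uniform points of $h_n^{-1}(y)$, finds a solution with probability at least $\mathrm{Succ}_{A,H}(n)-2H2^{-\lambda}$.*

*Proof.* Membership, full support, the sampler bound and the length tails follow from the definition. To enumerate, list the anchor and the first $2^\ell$ private words. Then alternate the remaining private words with the solution words, if there are any. Exhaustive search for solutions begins only at positions $j>2^\ell$, where it takes time $\mathrm{poly}(n+j)$.

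The mass of the anchor depends only on $y$, which gives (i). For (ii), one of the first $t+1$ choices of $v$ gives an unseen word at round $t$.

For (iii), run $A$ on $H$ copies of the anchor, extending the given points to descriptions by uniform bits. This simulates the real run unless the source enters its rare branch, an event independent of $s$ and of probability at most $H2^{-\lambda}$. The simulated view is independent of the target's $u$, so some output is a valid private word with probability at most $H2^{-\lambda}$. Every other correct output contains a solution, which can be checked and returned. □

## 4 WITHOUT ONE-WAY FUNCTIONS

The converse of Anonymous (2026) loses a polynomial factor by guessing a padded length at which a distributional inverter works. Ordinary inversion can be checked, so padding *before* the reduction of Impagliazzo & Luby (1989) avoids the guess. We include their reduction to keep track of the lengths.

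**Lemma 4.1** (Inversion at the right length)**.** *Let $\Phi_n$ have $d=d(n)$ input bits and be computable in time $\mathrm{poly}(n)$, and let $c>0$. If one-way functions do not exist, some efficient $\mathsf{Inv}$ satisfies*
$$\mathrm{TV}\big((\Phi_n(U),U),(\Phi_n(U),\mathsf{Inv}(1^n,\Phi_n(U)))\big)\le n^{-c}$$
*for infinitely many $n$, where $U$ is uniform. If almost one-way functions do not exist, this holds for all large $n$.*

*Proof.* By Yao's amplification (Yao, 1982; Goldreich, 2001, Section 2.3), for every $c'$ each polynomial-time function can be inverted with failure probability at most $m^{-c'}$ at infinitely many input lengths $m$, respectively at all large ones. The same follows for any maps $\Psi_n$ computable in time $\mathrm{poly}(n)$ on at most $n^e$ bits. Indeed, pad $\Psi_n$ to each length $n^e\le m<(n+1)^e$, run the inverter at all these lengths, and keep any answer that checks.

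Put $a=\lceil\log(4n^c)\rceil$ and $T=a2^{a+2}$, and let $J$ be the least power of two with $J\ge d+a$. For $g\in\mathcal H_{J,2}$ and $1\le i\le J$, define
$$\Psi_n(x,g,i)=(\Phi_n(x),g,i,g(x)|_i).$$
Let $B$ invert $\Psi_n$ with failure probability $\beta\le n^{-c}/(2TJ)$. On input $z$, $\mathsf{Inv}$ makes $T$ trials at each level $i=J,J-1,\dots,1$. A trial runs $B(z,g,i,v)$ with fresh uniform $g$ and $v\in\{0,1\}^i$. The first answer that checks is returned.

Fix $z$ with $K\ge1$ preimages, and consider the levels $i\ge i_0=\lceil\log K\rceil+a$. A trial is solvable with probability at most $K2^{-i}$. By pairwise independence, a given preimage is its only solution with probability at least $(1-2^{-a})2^{-i}$. At level $i_0$ each trial is therefore solvable with probability at least $2^{-a-2}$, so some trial is solvable except with probability $2^{-a}$. Each preimage is thus the only solution of the first solvable trial with probability at least $(1-2^{-a})^2/K$.

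Let $\beta_{z,i}$ be the failure probability of $B$ on $\Psi_n$ given $z$ and $i$. A trial is solvable but missed by $B$ with probability at most $K2^{-i}\beta_{z,i}\le\beta_{z,i}$. The output is therefore within $2^{1-a}+T\sum_i\beta_{z,i}$ of uniform on the fibre. Averaging over $z$ gives $2^{1-a}+TJ\beta\le n^{-c}$. □

**Theorem 4.2** (Additive collapse)**.** *Let $A$ be a $q$-draw generator for a presented family, and let $c>0$. If one-way functions do not exist, there is an efficient $A'$ without draws such that, for infinitely many $n$, the joint laws of the target, all examples and all outputs under $A$ and $A'$ are within total variation $n^{-c}$. If almost one-way functions do not exist, this holds for all large $n$.*

*Proof.* Call a word *short* if its length is at most $\kappa_0=\kappa(n,\lceil2n^c\rceil N_0)$. The first $N_0$ examples are short except with probability $n^{-c}/2$. Let $\Phi_n(s,r_1,\dots,r_{N_0})$ run the sampler for $b(n+\kappa_0)$ steps on each tape $r_j$, recording its word if that is short and $\perp$ otherwise.

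Every short word keeps its exact probability under every $s$. A short transcript thus has its true probability under $\Phi_n$, and the description in a uniform preimage has the true posterior law. Let $A'$ replace each draw by an independent call to $\mathsf{Inv}$, with error $\eta$ such that $q\eta\le n^{-c}/2$. The joint law of the transcript and the draws changes by at most $n^{-c}/2+q\eta$. In both runs the draws are independent of the target and the later examples given the transcript, so the bound extends to the whole run. □

## 5 WITH ONE-WAY FUNCTIONS: ONE MORE PREIMAGE

### 5.1 Level zero

**Proposition 5.1** (Exact determination)**.** *For every polynomial-time $f$ there is a presented family in which each word determines its language, and one draw gives correctness at every round with probability one. A generator without draws that succeeds with probability $\delta$ in total time $T$, including the length of its inputs, gives an inverter for $f$ at the same length $n$ with success at least $\delta$ and time $T\,\mathrm{poly}(n)$. Conversely, an inverter gives a generator with the same success.*

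*Proof.* For $y=f(s)$, let
$$L_s=\{\langle1^n,y\rangle\}\cup\{\langle1^n,y,w,v\rangle:|w|=n,\ f(w)=y,\ v\in\{0,1\}^*\}.$$
The source tosses a coin and picks $w$ uniformly. If it gets heads and $f(w)=y$, it returns $\langle1^n,y,w,v\rangle$ with geometric $v$. Otherwise it returns $\langle1^n,y\rangle$. The enumeration lists $2^n$ words with $w=s$ and then the remaining words by exhaustive search.

Every word contains $n$ and $y$, which fix the language. Any preimage of $y$, in particular a posterior draw, yields fresh words forever. The source needs only $y$, so an inverter can simulate the experiment and stop when either the source or the generator produces a preimage. Every correct output contains one. □

An exponentially hard one-way function thus gives an exponential barrier with the same exponent. The earlier exponential bound assumed exponentially secure pseudorandom generators and functions. A one-word variant of the tagging construction of Anonymous (2026) also places the barrier among small automata.

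**Proposition 5.2** (A regular witness)**.** *If one-way functions exist, some family in $\mathcal K_{\rm pid}$ with a strong gap against zero draws consists of languages accepted by deterministic automata with $O(n)$ states.*

*Proof.* Let $G:\{0,1\}^\lambda\to\{0,1\}^{3\lambda}$ be a pseudorandom generator (Håstad et al., 1999), with $\lambda$ largest such that $\lambda^2+4\lambda\le n$. A description holds $k,\rho_1,\dots,\rho_\lambda\in\{0,1\}^\lambda$ and $R\in\{0,1\}^{3\lambda}$. Let $c_s$ encode $1^n$, $R$ and the commitments $G(\rho_j)\oplus k_jR$ of Naor (1991). Then $|c_s|=O(n)$, so $L_s=\{c_s\}\cup c_sk\{0,1\}^*$ has the stated automaton. The source returns $c_skv$ with geometric $v$ with probability $2^{-\lambda}$, and $c_s$ otherwise. This family is presented.

Unless $R$ is one of the at most $2^{2\lambda}$ strings $G(\rho)\oplus G(\rho')$, the word $c_s$ fixes $k$. Any other example shows $k$. The identification error after $N$ examples is therefore at most $2^{-\lambda}(1-2^{-\lambda})^N\le1/N$.

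Except with probability $H2^{-\lambda}$, the first $H$ examples all equal $c_s$. Replacing the $G(\rho_j)$ one at a time by uniform strings changes the success probability negligibly and makes $c_s$ independent of $k$. Every correct output names $k$, so success then has probability at most $H2^{-\lambda}$. □

### 5.2 A fibre with an inaccessible part

Fix a length-preserving polynomial-time $f$, a large $\lambda$, and $1\le q\le\lambda^{O(1)}$. Write $p(y)=\mathbb P[f(x)=y]$ for uniform $x\in\{0,1\}^\lambda$. *Draws from a random fibre* of a map are independent uniform preimages of the image of one uniform input. They are exchangeable, and any one of them can serve as that uniform input.

A *slot* is a function $g\in\mathcal H_{\lambda,2}$. At level $i\in\{0,\dots,\lambda\}$, the string $x$ *solves* $g$ if $g(f(x))|_i=0^i$. Obtain $g^x$ from $g$ by resetting the first $i$ bits of its constant coefficient so that $x$ solves it. For uniform $g$, the slot $g^x$ is uniform among those solved by $x$.

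Let $P$ be the least power of two with $P\ge256q\lambda$, and define
$$F(i,g_1,\dots,g_P,j,x)=(i,g_1,\dots,g_{j-1},g_j^x,g_{j+1},\dots,g_P).$$
The level is stored in $\lceil\log(\lambda+1)\rceil$ bits, which are copied to the output and read modulo $\lambda+1$. Each level has probability at least $1/(4\lambda)$, and the input has $O(q\lambda^2)$ bits.

A point of a fibre consists of an index $j$, a solution $x$ of the $j$th published slot, and $i$ arbitrary overwritten bits. Within its fibre it is determined by its *label* $(j,x,g_j)$, which we pad to $4\lambda$ bits. Given $q$ draws, call a point of their fibre *remote* if no draw uses its index $j$ and $p(f(x))>2^{-i-1}$.

**Lemma 5.3** (Remote points)**.** *(i) An efficient non-uniform algorithm that finds a remote point from $q$ draws from a random fibre of $F$ with probability $\delta$ yields an efficient non-uniform inverter for $f$ with success at least $\delta/(2P)$. For $q=1$ the reduction is uniform.*

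*(ii) A further draw from the same fibre is remote with probability at least $\Delta=1/(32\lambda^2)$.*

*Proof.* (i) Condition on the level, and ignore the overwritten bits, which are independent and uniform. Let $c(g)$ count the solutions of $g$, and let $C$ be the sum of these counts over the published slots. The published slots and the first pair $(j_1,x_1)$ are uniform over the $P2^{\lambda}2^{2\lambda P-i}$ tuples in which $x_1$ solves slot $j_1$. Each further pair is uniform over $C$ choices. An outcome consisting of the slots and $q$ pairs therefore has probability
$$\frac{2^{i-\lambda-2\lambda P}}{P\,C^{\,q-1}}.\tag{1}$$

For an index $j$, consider a second experiment. Slot $j$ is a uniform $g$, and the other slots and the draws are produced independently of it by the construction with $P-1$ slots. An outcome in which no draw uses $j$ now has probability
$$\frac{2^{i-\lambda-2\lambda P}}{(P-1)\,(C-c(g))^{q-1}},\tag{2}$$
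which is at least (1).

Consequently, for a uniform $j$, the algorithm run in the second experiment finds a solution $x$ of $g$ with $p(f(x))>2^{-i-1}$ with probability at least $\delta/P$. By averaging, fix everything except $g$ as advice. For $q=1$ these data can be sampled instead.

Let $\delta_y$ be the probability, over uniform $g$, that the algorithm returns a solution $x$ of $g$ with $f(x)=y$. On challenge $y$, the inverter runs it on a uniform $g$ subject to $g(y)|_i=0^i$. This condition has probability $2^{-i}$ and is implied by the event defining $\delta_y$. The inverter thus succeeds with probability at least
$$\sum_{y:\,p(y)>2^{-i-1}}p(y)\,2^i\,\delta_y\ \ge\ \frac{\delta}{2P}.$$

(ii) One of the $\lambda+1$ bands $\{y:2^{-i-1}<p(y)\le2^{-i}\}$ has mass at least $1/(2\lambda)$, and hence at least $2^i/(2\lambda)$ members. Regard the further draw as the uniform input. With probability at least $1/(8\lambda^2)$, its level is this $i$ and $f(x)$ lies in this band. Condition on such $i$, $j$ and $x$.

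Give a slot $g$ the weight $2^{i-\lambda}c(g)$. By pairwise independence, the planted slot has expected weight at most $2^ip(f(x))+1\le2$. Its weight is therefore at most $8$ with probability at least $3/4$.

The other slots are independent and uniform. For one of them, let $Z$ count the members $y$ of the band with $g(y)|_i=0^i$. Then $\mu=\mathbb EZ\ge1/(2\lambda)$ and $\mathbb EZ^2\le\mu+\mu^2$, so
$$\mathbb P[Z>0]\ge\frac{\mu}{1+\mu}\ge\frac1{3\lambda}.$$
The number of other slots with $Z>0$ is binomial with mean at least $(P-1)/(3\lambda)\ge64q$. By Chebyshev's inequality it is at least $32q$ with probability at least $3/4$. Each such slot has weight above $1/2$.

Both events hold with probability at least $1/2$. Draws choose slots in proportion to weight, so each of the $q$ draws then uses $j$ with probability at most $8/(16q)$. With probability at least $1/2$ none does, and the further draw is remote. Multiplying the three bounds gives $\Delta$. □

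The bound $\Delta$ does not depend on $q$. This keeps the next construction linear in $q$.

### 5.3 Removing the accessible points

Put $r=\lambda^8$. Let $F^r$ apply $F$ to $r$ independent inputs, of total length $M=O(q\lambda^{10})$, and let $\mathrm{lab}(\sigma)\in\{0,1\}^{4\lambda r}$ concatenate their labels. For $1\le m\le4\lambda r$ and keys $\varphi\in\mathcal H_{4\lambda r,q+1}$ and $\psi\in\mathcal H_{2M,2}$, define
$$E^{(m)}_\varphi(\sigma)=\big(F^r(\sigma),\ \varphi(\mathrm{lab}(\sigma))|_m\big),\qquad h^{(m)}_{\varphi,\psi}(\sigma)=\psi\big(E^{(m)}_\varphi(\sigma)\big)\big|_{M-\lambda},$$
where the argument of $\psi$ is padded with zeros.

The map $h$ has one independent block $(\varphi,\psi,\sigma)$ for each $m$, and outputs $(\varphi,\psi,h^{(m)}_{\varphi,\psi}(\sigma))$ in that block. Its input length is $O(q\lambda^{19})$. A *solution* for an output of $h$ lists $q+1$ distinct preimages in every block.

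**Theorem 5.4** (One more preimage)**.** *(i) $q+1$ draws from a random fibre of $h$ form a solution except with probability $4\lambda^9(q+1)^22^{-\lambda}$.*

*(ii) An efficient non-uniform algorithm that finds a solution from $q$ draws with probability $\delta$ yields an efficient non-uniform inverter for $f$ at length $\lambda$ with success at least $(\delta-2^{-\lambda/2})/\mathrm{poly}(\lambda)$. For $q=1$ the reduction is uniform.*

*Proof.* (i) For fixed keys, two draws coincide in a block with probability $|\mathrm{im}\,h^{(m)}_{\varphi,\psi}|/2^M\le2^{-\lambda}$. Sum over pairs and blocks.

(ii) *Step 1: choosing a block.* For $q$ draws from a random fibre $\Gamma$ of $F$, let $\Gamma^0\subseteq\Gamma$ be the points that are not remote. It contains the draws, so $1\le|\Gamma^0|\le|\Gamma|\le2^{4\lambda}$. Put $\alpha=\mathbb E\log|\Gamma|$. By Lemma 5.3(ii),
$$\alpha-\mathbb E\log|\Gamma^0|\ \ge\ \mathbb E\big[1-|\Gamma^0|/|\Gamma|\big]\ \ge\ \Delta.$$

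Draws from a random fibre $\Omega$ of $F^r$ consist of $r$ independent tuples of draws for $F$. Let $\Omega^0$ be the product of their sets $\Gamma^0$, and fix $m=\lfloor r(\alpha-\Delta/2)\rfloor$, which lies in $[1,4\lambda r]$. By Hoeffding's inequality, each of $\log|\Omega|$ and $\log|\Omega^0|$ deviates from its mean by $r\Delta/4$ in a given direction with probability at most
$$\exp\big(-r\Delta^2/(128\lambda^2)\big)=\exp(-\lambda^2/2^{17}).$$
Since $r\Delta/4=\lambda^6/128$, for large $\lambda$ we obtain
$$\mathbb P\big[|\Omega|<2^{m+2\lambda}\big]\le2^{-2\lambda},\qquad\mathbb P\big[|\Omega^0|>2^{m-\lambda}\big]\le2^{-2\lambda}.\tag{3}$$

The blocks, together with their draws, are independent. Fix all except block $m$ as advice. This gives an algorithm $B$ that receives $\varphi,\psi$ and draws $\sigma_1,\dots,\sigma_q$, and with probability at least $\delta$ returns a new point of their fibre under $h^{(m)}_{\varphi,\psi}$.

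*Step 2: removing $\psi$.* By (3), at most $2^{M-2\lambda}$ inputs lie in fibres of $F^r$ smaller than $2^{m+2\lambda}$. There are at most $2^{M-m-2\lambda}$ other fibres, and $E=E^{(m)}_\varphi$ takes at most $2^m$ values on each. Thus $|\mathrm{im}\,E|\le2^{M-2\lambda+1}$ for every $\varphi$.

By pairwise independence of $\psi$, the fibres of $h^{(m)}_{\varphi,\psi}$ and $E$ through $\sigma_1$ coincide except with probability $2^{1-\lambda}$. At this cost we may take the draws from a random fibre of $E$, choose $\psi$ independently, and require $B$ to return a new point of that fibre.

*Step 3: choosing $\varphi$ after the draws.* In the *planted experiment*, $\sigma_1,\dots,\sigma_q$ are draws from a random fibre $\Omega$ of $F^r$. Then $\varphi$ is uniform subject to the values $\varphi(\mathrm{lab}(\sigma_j))|_m$ being equal. These constraints are linear over $\mathrm{GF}(2)$, so $\varphi$ can be sampled efficiently from the draws.

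To compare this with the experiment of Step 2, condition on an $\Omega$ with $\mu=|\Omega|2^{-m}\ge2^{2\lambda}$. The key $\varphi$ splits $\Omega$ into $2^m$ cells. Labels are distinct within $\Omega$, so the size of each cell has mean $\mu$ and variance at most $\mu$. Call a cell *small* if its size is below $(1-1/(2q))\mu$.

By Chebyshev's inequality, each cell is small with probability at most $4q^2/\mu$. A small cell holds at most a $2^{-m}$ fraction of $\Omega$, so in Step 2 the cell of $\sigma_1$ is small with probability at most $4q^2/\mu$. If it is not small, two draws coincide with probability at most $q^2/\mu$.

Now take an outcome $(\varphi,\sigma_1,\dots,\sigma_q)$ with distinct draws in a cell of size $K$ that is not small. Its probabilities in Step 2 and in the planted experiment are, respectively,
$$\frac{\mathbb P[\varphi]}{|\Omega|\,K^{q-1}}\qquad\text{and}\qquad\frac{\mathbb P[\varphi]\,2^{m(q-1)}}{|\Omega|^q},$$
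where $\mathbb P[\varphi]$ is the uniform probability of a key. Their ratio is $(\mu/K)^{q-1}\le(1-1/(2q))^{-(q-1)}\le2$. So $B$ succeeds in the planted experiment with probability at least
$$\tfrac12\big(\delta-2^{1-\lambda}-(5q^2+1)2^{-2\lambda}\big).$$

*Step 4: extracting a remote point.* In the planted experiment, $\Omega^0$ is fixed before $\varphi$ is chosen. By $(q+1)$-wise independence, each point of $\Omega^0$ other than the draws falls in their cell with probability $2^{-m}$. By (3), some such point does so with probability at most $2^{-\lambda}+2^{-2\lambda}$.

Hence $B$ returns a point of $\Omega\setminus\Omega^0$ with probability at least $(\delta-2^{-\lambda/2})/2$. Such a point has a remote coordinate, and some fixed coordinate accounts for a $1/r$ share of this probability. Fix the draws in the other coordinates as advice. Given $q$ draws for $F$, insert them in the chosen coordinate, sample $\varphi$ and $\psi$, run $B$, and return that coordinate of its answer. Lemma 5.3(i) now gives the inverter.

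For $q=1$, a draw is a uniform input. All data fixed as advice can then be sampled, and the block and coordinate can be guessed at polynomial cost. □

## 6 THE HIERARCHY

**Theorem 6.1** (Hierarchy of barriers)**.** *Let $q=0$, or let $q$ be polynomial-time computable with $1\le q(n)\le n^{1-\epsilon}$ for some $\epsilon>0$ and all large $n$. The following are equivalent in the non-uniform model and, for $q=0$ and $q=1$, also in the uniform model.*

*(a) One-way functions exist.*

*(b) Some presented family has a strong gap against $q$ draws, although a uniform $(q+1)$-draw generator is correct at every round with probability $1-2^{-n^{\Omega(1)}}$.*

*(c) There are a presented family, a generator $A$ with polynomially many draws, a constant $c$, and an event determined by the target, examples and outputs, such that every efficient generator without draws makes the event at least $n^{-c}$ less likely than $A$ does, at all large $n$.*

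*Proof.* (a)⇒(b). For $q=0$ use Proposition 5.1. Otherwise take $\epsilon$ rational and $\lambda=\lfloor n^{\epsilon/20}\rfloor$, and form the puzzle family of $h$ and its solutions. Its descriptions fit in $n$ bits for large $n$, since $q\lambda^{19}=o(n)$. Also $q\le\lambda^{O(1)}$.

A generator that takes $q+1$ draws at round one obtains a solution except with probability $2^{-\Omega(\lambda)}$, by Lemma 3.2(i) and Theorem 5.4(i). It is then always correct, by Lemma 3.2(ii).

A $q$-draw generator with non-negligible success would invert $f$, by Lemma 3.2(iii) and Theorem 5.4(ii). The inverter at length $\lambda$ needs one of the polynomially many $n$ that give this $\lambda$. It receives $n$ as advice, or guesses it in the uniform case.

(b)⇒(c) holds with the event of being correct at round one. (c)⇒(a) follows from Theorem 4.2 with exponent $c+1$. □

Each of the three gap statements in the main theorem of Anonymous (2026) implies (c), and under (a) the family of Proposition 5.1 satisfies all three. That equivalence is therefore contained in the uniform case $q=0$.

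**Corollary 6.2** (Strict or collapsed)**.** *For the same $q$ and models, $\mathcal K_q\subsetneq\mathcal K_{q+1}$ if almost one-way functions exist, and $\mathcal K_0=\mathcal K_{\rm post}$ if they do not.*

*Proof.* Build the family in (b) from an almost one-way $f$. It lies in $\mathcal K_{q+1}$. The reductions work one length at a time and reach every large $\lambda$, so membership in $\mathcal K_q$ would give inverse-polynomial inversion at all large lengths. The second claim is the all-lengths case of Theorem 4.2. □

In the non-uniform model, equality of two consecutive levels in this range therefore collapses all of $\mathcal K_{\rm post}$ to $\mathcal K_0$.

## 7 BEYOND POSTERIOR SAMPLING

Anonymous (2026) asks for an information-theoretic description of $\mathcal K_{\rm post}$. Such a description should not depend on how words are spelled. Call a presented family $(L'_s,D'_s)$ a *relabelling* of $(L_s,D_s)$ if, after discarding a negligible fraction of the descriptions, there are injections $\theta_n$ on the union of the remaining languages such that:

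- $\theta_n$ changes lengths by at most $\mathrm{poly}(n)$;
- $\theta_n(L_s)=L'_s$;
- $\theta_n$ carries $D_s$ to within negligible total variation of $D'_s$, uniformly in $s$.

**Proposition 7.1** (No intrinsic description)**.** *If one-way functions exist, some presented family has a strong gap against every polynomial number of draws and has a relabelling in $\mathcal K_0$. Thus no property invariant under relabelling describes $\mathcal K_{\rm post}$.*

*Proof.* We use second preimages as a public search problem, as in Hubáček et al. (2017). Take $h$ from Section 5.3 with $q=1$ and $\lambda=\lfloor n^{1/20}\rfloor$. Consider the puzzle whose map is the identity and whose solutions for $x$ are the solutions for $h(x)$. Its fibres are single points, so for any number of draws the algorithm of Lemma 3.2(iii) needs only $x$. Since $x$ is one draw for $h$, Theorem 5.4(ii) gives the gap.

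Now replace the relation by the one that accepts every $w\in\{0,1\}^\ell$. The new family lies in $\mathcal K_0$. By Theorem 5.4(i), all but a negligible fraction of the $x$ have a solution in the original puzzle. For each such $x$, let $\theta_n$ fix the anchor and the private words, and match the two infinite sets of solution words in length-lexicographic order. Both sets have between $1$ and $2^\ell$ words for each $v$, so lengths change by $O(\ell)$. Both sources give the anchor mass at least $1-2^{-\lambda}$. □

The purely statistical benchmark has a different threshold. For polynomials $t,\ell\ge1$, the best accuracy at round $t$ with outputs of length at most $\ell$ is
$$\mathrm{opt}_{t,\ell}(n)=\mathbb E\Big[\max_{|w|\le\ell}\mathbb P[w\in L_S\setminus V_t\mid X_{1:t}]\Big].$$

Say that *NP is easy on average* if, for every NP relation and every $c$, some efficient algorithm has the following guarantee at all large $m$: the probability that a uniform $m$-bit instance has a witness and the algorithm finds none is at most $m^{-c}$. Impagliazzo & Levin (1990) proved that the same guarantee then holds for instances drawn by any polynomial-time sampler (see Bogdanov & Trevisan, 2006, Section 5.2).

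**Theorem 7.2** (Bayes-optimal generation)**.** *In the uniform model, the following are equivalent.*

*(a) NP is easy on average.*

*(b) For every presented family and all $t,\ell,c$, some efficient generator is correct at round $t$ with probability at least $\mathrm{opt}_{t,\ell}(n)-n^{-c}$ for all large $n$.*

*(c) Statement (b) holds for generators with polynomially many draws.*

*Proof.* (a)⇒(b). Inversion is a samplable NP search problem, so almost one-way functions do not exist. Put $\eta=n^{-c}/6$ and take $q=\lceil(\ell+n+2)/\eta^2\rceil$ draws at round $t$.

For each unseen word of length at most $\ell$, consider the fraction of drawn languages containing it. By Hoeffding's inequality and a union bound, all these fractions are within $\eta$ of the posterior probabilities except with probability $2^{-n}$. A word with the largest fraction is then within $2\eta$ of optimal.

To find such a word, ask for each $0\le j\le q$ for an unseen word of length at most $\ell$ in at least $j$ drawn languages. These are NP search problems. By the proof of Theorem 4.2, the transcript and draws are jointly within $\eta$ of a samplable law. Apply the Impagliazzo–Levin solver to that law with a random $j$, taking its error small enough that it handles all $j$ except with probability $\eta$. On the true law it fails with probability at most $2\eta$.

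This $q$-draw generator has accuracy at least $\mathrm{opt}_{t,\ell}(n)-4\eta-2^{-n}$. Theorem 4.2 removes its draws at a further cost of $\eta$.

(b)⇒(c) is immediate.

(c)⇒(a). Given an NP relation, encode its witnesses at a fixed length and form the puzzle with the identity map and $k=\lambda=\lfloor n/2\rfloor$. Let $\pi$ be the probability that a uniform instance has a witness. With $t=1$ and an output bound that admits solution words, the optimal accuracy is at least $\pi-2^{-\lambda}$. As the fibres are single points, (c) and Lemma 3.2(iii) give an efficient algorithm that finds a witness from the instance alone with probability at least $\pi-n^{-c}-3\cdot2^{-\lambda}$. Since $c$ is arbitrary, (a) follows. □

Showing that the absence of almost one-way functions makes Bayes-optimal generation efficient is therefore equivalent to deriving such functions from average-case hardness of NP, that is, to excluding Pessiland (Impagliazzo, 1995).

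## 8 SCOPE AND OPEN DIRECTIONS

For $q\ge2$ our reduction stores collisions as advice, and we do not know whether uniform one-way functions suffice. The description must hold a hash key whose length grows with $q$, so the levels $q\ge n$ also remain open.

Our witnesses concentrate their sources on one word. Above level zero, Proposition 2.3 forces frequent repetition. At level zero it is a simplification: the pseudorandom witness of Anonymous (2026) keeps producing new words, while ours gain exact determination or small automata. Worst-case targets and adversarial presentations are not treated here.
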